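# Inapproximability of the Growth Function, and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of approximating the growth function $\Pi(k)$, the largest number of patterns that an explicitly given class of $m$ concepts induces on $k$ elements. For every $\varepsilon>0$, it is NP-hard to distinguish $\Pi(k)\ge m^{1-\varepsilon}$ from $\Pi(k)\le m^{1/2+\varepsilon}$. Thus the factor-$1/2$ inapproximability that Manurangsi and Rubinstein obtained for VC Dimension holds for $\log\Pi(k)$ assuming only $\mathsf P\ne\mathsf{NP}$.

On such inputs the square root is optimal. If $\Pi(k)\ge m^{1-\varepsilon^2/2}$, we find $k$ elements with $m^{1/2-\varepsilon}$ patterns in quasi-polynomial time, and in polynomial time when $k$ is polynomially large. Without any promise, we approximate $\Pi(k)$ within a factor $m^{0.591}$ in the same running time. In contrast, the logarithm of the *sequential* growth function, which corresponds to Littlestone's Dimension, can be approximated within a factor $1-\varepsilon$ in quasi-polynomial time.

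## 1 Introduction

The classical generalization bounds of learning theory depend on the number of ways in which a concept class can label a sample [VC71]. The maximum of this number over samples of size $k$ is the *growth function* $\Pi(k)$, and the VC Dimension is the largest $k$ with $\Pi(k)=2^k$. Choosing the $k$ elements adaptively gives the *sequential growth function* $\Gamma(k)$. Littlestone's Dimension [Lit88] is the largest $k$ with $\Gamma(k)=2^k$.

Suppose that a class $\mathcal C$ of $m$ concepts over a universe $\mathcal U$ is given as a binary matrix with $n=m|\mathcal U|$ entries. Manurangsi and Rubinstein [MR17] proved conditional quasi-polynomial lower bounds for approximating VC Dimension within a factor $1/2+o(1)$, and Littlestone's Dimension within some constant factor. Both dimensions are computable in time $n^{O(\log n)}$, so these results cannot become NP-hardness results unless NP has quasi-polynomial algorithms.

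That obstacle concerns only samples of logarithmic size. We ask how far the two results can be strengthened when $k$ is unrestricted. For the growth function, the only NP-hardness of approximation that we know of in the literature rules out a PTAS [BFS16]. We obtain a polynomial gap.

**Theorem 1 (Hardness of Approximating the Growth Function).** For every $\varepsilon>0$, it is NP-hard to distinguish $\Pi(k)\ge m^{1-\varepsilon}$ from $\Pi(k)\le m^{1/2+\varepsilon}$. This holds even if $|\mathcal U|\le m^\varepsilon$ and $k\ge n^\gamma$, for some $\gamma=\gamma(\varepsilon)>0$.

In particular, it is NP-hard to approximate $\Pi(k)$ within a factor $n^{1/2-\varepsilon}$, or $\log\Pi(k)$ within a factor $1/2+\varepsilon$. The exponent $1/2$ in Theorem 1 cannot be lowered unless $\mathsf P=\mathsf{NP}$, by part (a) of the next theorem.

**Theorem 2 (Approximating the Growth Function).** For every $\varepsilon\in(0,1/2]$, there is a deterministic algorithm that outputs at most $k$ elements whose number of patterns, $\mathrm{ALG}$, satisfies the following.

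- (a) If $\Pi(k)\ge m^{1-\varepsilon^2/2}$, then $\mathrm{ALG}\ge m^{1/2-\varepsilon}$.
- (b) On every input, $\mathrm{ALG}\ge \Pi(k)/m^{1/(1+\ln 2)+\varepsilon}$. Here $1/(1+\ln2)=0.5906\ldots$
- (c) On every input with $m\ge2$, $\log \mathrm{ALG}\ge \log\Pi(k)/(6\log^{1/3}m)$.

The algorithm runs in quasi-polynomial time. For every fixed $\gamma>0$, it runs in polynomial time on inputs with $k\ge n^\gamma$.

For Littlestone's Dimension, passing to the growth function does not remove the obstacle.

**Theorem 3 (Approximating the Sequential Growth Function).** For every $\varepsilon>0$, a deterministic quasi-polynomial time algorithm finds a decision tree of depth at most $k$ that splits $\mathcal C$ into at least $\Gamma(k)^{1-\varepsilon}$ nonempty parts.

### 1.1 Discussion

Computing Littlestone's Dimension is at least as hard as computing VC Dimension [FL98]. For the growth functions the order is reversed. Unless NP has quasi-polynomial algorithms, $\log\Pi$ has no quasi-polynomial approximation scheme, whereas $\log\Gamma$ has one.

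The theorems of [MR17] are stated under the randomized Exponential Time Hypothesis. That hypothesis has since been refuted, and bounds of this kind now rest on a slightly weaker one [MIT26]. Theorem 1 needs neither, and its reduction is deterministic.

Our bounds match only under the promise of Theorem 2(a). Without it, the best exponent achievable in quasi-polynomial time lies between $1/2$ and $0.591$ (unless NP has quasi-polynomial algorithms). We do not determine it.

### 1.2 Techniques

**Hardness.** We borrow from [MR17] the idea that elements encode pieces of an assignment and different concepts run different tests on it. Each of our concepts has an $s$-bit *seed*, which selects the tests, and an $s$-bit *payload*. A payload bit is visible only through an element that agrees with the concept's answer to a test.

A nearly satisfying assignment exposes almost all $2s$ bits. Otherwise one can expose the seed, or the payloads of a few seeds, but not both. Two ingredients make the constant tight. Chan's PCP [Cha16] lets the answers take far fewer than $s$ bits. Bundling variables prevents a cheating solution from concentrating its budget on a small part of the instance.

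**Algorithms.** We greedily build a set of somewhat more than $k$ elements. Either it already separates much of the unknown optimal solution, or guessing one element of that solution shrinks the class much faster than it shrinks the optimum. We then reduce the oversized set to $k$ elements. In the sequential setting, the corresponding two steps lose almost nothing.

### 1.3 Related Work

The complexity of the two dimensions was studied in [LMR91, PY96, FL98]. Manurangsi [Man23] improved the ratios of [MR17], ruling out $o(\log n)$-approximation in polynomial time under Gap-ETH or a strong planted clique hypothesis. These results concern $k=O(\log n)$. For classes described by circuits, Mossel and Umans [MU02] found a threshold at factor $2$ for VC Dimension, using dispersers for amplification.

Maximizing the number of patterns appears as a feature selection problem in [CGKRS00], along with greedy entropy maximization. Bazgan, Foucaud and Sikora [BFS16] call it Max Partial VC Dimension. Besides ruling out a PTAS, they give the approximation ratio $\min\{2^k,m\}/(k+1)$, and the ratio $m^{1-1/d}$ for classes of VC Dimension $d$.

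Alon, Moshkovitz and Solomon [AMS19] determined how many patterns a polynomial-size class must induce on some constant fraction of its universe. A square root appears as the limiting case of their bound. Their extremal classes, which consist of all subsets of many small sets, are the model for our seeds and payloads. Lemma 12 is an algorithmic bound of the same kind for much smaller $k$.

We also use Zuckerman's combination of condensers and expander walks [Zuc07], degree orderings in the style of [KW82], and recursive greedy selection [CP05]. The function $\Gamma$ is the thicket shatter function of [Bha21].

## 2 Preliminaries

Concepts are distinct subsets of $\mathcal U$. Logarithms are base $2$, and $\lambda=\lceil\log n\rceil$.

**Definition 4 (Growth Functions).** The *trace* of a concept $C$ on $S\subseteq\mathcal U$ is $C\cap S$. Let $\mathrm{tr}(\mathcal V,S)$ be the number of distinct traces of a class $\mathcal V$ on $S$. We say that $S$ *separates* $\mathcal V$ if $\mathrm{tr}(\mathcal V,S)=|\mathcal V|$. Define $\Pi(k)=\max_{|S|\le k}\mathrm{tr}(\mathcal C,S)$.

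A decision tree asks at each internal node whether a given element belongs to the concept. The *value* of a tree on $\mathcal V$ is the number of leaves reached by members of $\mathcal V$. Let $\Gamma_{\mathcal V}(k)$ be the largest value of a tree of depth at most $k$, and let $\Gamma=\Gamma_{\mathcal C}$.

**Fact 5.**

1. In polynomial time one can find $S$ with $|S|\le k$ and $\mathrm{tr}(\mathcal C,S)\ge\min\{m,k+1\}$ [BFS16].
2. If $\mathcal C$ has VC Dimension $d$, then $\Pi(k)\le(k+1)^d$ [Sau72].
3. If $X$ separates $\mathcal V$, then down-shifting produces in polynomial time a family $\mathcal D\subseteq2^X$, closed under subsets, with $|\mathcal D|=|\mathcal V|$. Every $S\subseteq X$ contains at most $\mathrm{tr}(\mathcal V,S)$ members of $\mathcal D$ [Alo83, Fra83].

### 2.1 Additive CSPs and PCP

For a prime $q$ and an integer $f\ge2$, let $w=(q^f-1)/(q-1)$. Choose one nonzero vector on each line through the origin of $\mathbb F_q^f$. Let $\mathcal H\subseteq\mathbb F_q^w$ consist of the evaluations of all linear forms at these vectors. Then $|\mathcal H|\le qw$, and every two coordinates of a random member of $\mathcal H$ are uniform and independent.

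An $\mathcal H$-instance has $w$ disjoint parts of variables and a multiset $E$ of constraints $e=(v_1,\dots,v_w;b)$. Here $v_i$ lies in part $i$ and $b\in\mathbb F_q^w$. An assignment $\phi$ *satisfies* $e$ if the vector $\phi(e)=(\phi(v_i)-b_i)_{i\in[w]}$ belongs to $\mathcal H$.

**Theorem 6 (Chan [Cha16, Section 5]).** For every such $\mathcal H$ and every $\eta>0$, it is NP-hard to distinguish the following cases.

- (YES) Some assignment satisfies at least a $1-\eta$ fraction of $E$.
- (NO) For every assignment $\phi$, the distribution of $\phi(e)$ for a random $e\in E$ is within statistical distance $\eta$ of uniform on $\mathbb F_q^w$.

Chan states soundness as an arbitrarily small bias for every nontrivial character. Since $q^w$ is constant, this is equivalent.

### 2.2 A Useful Lemma

We need a sampler that spends only $w$ random bits per sample and fails on very few seeds. Appendix A derives it from known constructions.

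**Lemma 7.** For every $\delta\in(0,1)$ there are positive integers $R,w_0$ such that the following holds for each fixed $w\ge w_0$. Let $\Omega$ be a finite multiset. Let $T$ be a multiple of $R$ that is at least a sufficiently large constant times $\log(2|\Omega|)$, and put $s=wT$. In time $2^{O(s)}$ one can construct maps $\omega_1,\dots,\omega_T:\{0,1\}^s\to\Omega$ with the following property.

If $B_1,\dots,B_T\subseteq\Omega$ have density at most $2^{-Rw}$, then fewer than $2^{\delta s}$ strings $\sigma$ satisfy $\omega_\tau(\sigma)\in B_\tau$ for more than $\delta T$ indices $\tau$.

## 3 Inapproximability of the Growth Function

**Theorem 8.** For every $\delta\in(0,1/10]$ there are $\mathcal H$, $\eta$ and a polynomial-time reduction from the problem of Theorem 6 to triples $(\mathcal U,\mathcal C,k)$ with the following properties, for some $s=\Theta(\log|E|)$.

- (Size) $2^{(2-2\delta)s-2}\le m\le2^{(2+\delta)s}$, $|\mathcal U|\le2^{\delta s}$, and $k\ge|E|$.
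- (Completeness) In the YES case, $\Pi(k)\ge2^{(2-2\delta)s-2}$.
- (Soundness) In the NO case, $\Pi(k)\le2^{(1+5\delta)s+1}$.

For large $s$, the two cases give $\Pi(k)\ge m^{1-2\delta}$ and $\Pi(k)\le m^{1/2+4\delta}$ respectively. This implies Theorem 1.

### 3.1 A Candidate Reduction (and Why It Does Not Suffice)

It is natural to create one element for each variable and value, and to allow a budget of one element per variable. A concept would choose $T$ constraints, satisfying values for them, and a subset of the resulting $wT$ elements.

However, a solution need not take one value per variable. It can take all $q$ values on a $1/q$ fraction of the variables. Theorem 6 does not prevent these variables from spanning a $1/\mathrm{poly}(q)$ fraction of the constraints. Such a solution would lose only $O(\log q)$ bits per constraint, which is negligible next to $w$.

We therefore let an element assign values to a whole *bundle* of variables, and query each variable through a random bundle containing it. The $w$ queries of a constraint will then land in overfunded bundles almost independently.

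### 3.2 The Final Reduction

Take $R,w_0$ from Lemma 7, and choose the following constants in order.

- An integer $\ell$ with $(6/(\delta^2\ell))^\delta\le2^{-R-3}$.
- A prime $q$ with $(\ell/q)^\delta\le2^{-R-5}$.
- An integer $f$ so large that $w\ge\max\{w_0,1/\delta\}$ and $|\mathcal H|\le2^{\delta w}$.
- $p=2^{-Rw}$, $D=8w\ell^2/p$, and $\eta=p/(8(4\ell)^w)$.

By repeating every constraint equally often, we may assume $|E|\ge2/p$.

**Bundles.** Make one copy of each variable for every constraint containing it. Let $V_i$ be the set of copies of variables in part $i$, so that $|V_i|=|E|$. A *bundle* of part $i$ is a tuple $\beta\in V_i^D$. Define
$$\mathcal U_0=\{(i,\beta,\alpha): i\in[w],\ \beta\in V_i^D,\ \alpha\in\mathbb F_q^D\},\qquad k_0=w|E|^D.$$

**Tests.** A random *test* $\omega$ consists of a uniform constraint $e=(v_1,\dots,v_w;b)$ and pairs $(\beta_i,j_i)$, generated independently for each $i$ as follows. Choose $j_i\in[D]$ uniformly. Put a uniform copy of $v_i$ in position $j_i$ of $\beta_i$, and fill the other positions uniformly and independently from $V_i$. Each $\beta_i$ is then uniform in $V_i^D$. For $c\in\mathcal H$, let
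$$Q_i(\omega,c)=\{(i,\beta_i,\alpha):\alpha_{j_i}=c_i+b_i\}.$$

There are polynomially many tests. By rounding their probabilities, construct a polynomial-size multiset $\Omega$ whose uniform distribution is within statistical distance $p/2$ of a random test.

**Universe and budget.** Choose $T=\Theta(\log|E|)$, a multiple of $R$, large enough for Lemma 7 and for $T|\mathcal U_0|\le2^{\delta s}$, where $s=wT$. Set
$$\mathcal U=[T]\times\mathcal U_0,\qquad k=Tk_0.$$
We call $\{\tau\}\times\mathcal U_0$ the $\tau$-th *slot*.

**Concepts.** For each seed $\sigma\in\{0,1\}^s$, each answer sequence $\mathbf c\in\mathcal H^T$ and each payload $Y\subseteq[T]\times[w]$, create the concept
$$C_{\sigma,\mathbf c,Y}=\bigcup_{(\tau,i)\in Y}\{\tau\}\times Q_i(\omega_\tau(\sigma),c_\tau).$$
Remove duplicates. Clearly $m\le2^{(2+\delta)s}$, and the reduction takes polynomial time.

Given $S\subseteq\mathcal U$, $\sigma$ and $\mathbf c$, call a position $(\tau,i)$ *visible* if $S$ meets $\{\tau\}\times Q_i(\omega_\tau(\sigma),c_\tau)$. These sets are pairwise disjoint. Hence, if $t$ positions are visible, varying $Y$ produces exactly $2^t$ traces on $S$.

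**Completeness and output size.** Call a seed *open* for $S$ if, for some $\mathbf c$, all $w$ positions are visible in at least $(1-\delta)T$ slots.

**Lemma 9.** If at least half of the seeds are open for $S$, then $\mathrm{tr}(\mathcal C,S)\ge2^{(2-2\delta)s-2}$.

*Proof.* An open seed, with its sequence $\mathbf c$, produces at least $2^{(1-\delta)s}$ traces. At most $2^T2^{\delta s}\le2^{2\delta s}$ of them meet $\delta T$ or fewer slots. So at least $2^{(1-\delta)s-1}$ meet more than $\delta T$ slots.

Fix a trace of the latter kind. In each slot $\tau$ that it meets, choose one of its elements $(i,\beta,\alpha)$, and let $B_\tau$ consist of the tests with $\beta_i=\beta$. This set has density at most $|E|^{-D}+p/2\le p$. For the other slots let $B_\tau=\emptyset$. Every seed producing this trace has $\omega_\tau(\sigma)\in B_\tau$ in more than $\delta T$ slots. By Lemma 7, there are fewer than $2^{\delta s}$ such seeds.

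The number of traces is therefore at least $2^{s-1}\cdot2^{(1-\delta)s-1}/2^{\delta s}$. ∎

Every seed is open for $S=\mathcal U$, which gives the lower bound on $m$.

In the YES case, let $\phi$ satisfy a $1-\eta$ fraction of $E$. In every slot, and for every bundle, put into $S$ the element that records the values of $\phi$ on that bundle. Then $|S|=k$. If $\phi$ satisfies the constraint $e$ of a test, the answer $c=\phi(e)$ makes all $w$ positions visible. The remaining tests have density at most $\eta+p/2\le p$. By Lemma 7, all but $2^{\delta s}$ seeds are open, and Lemma 9 gives completeness.

### 3.3 Soundness

#### 3.3.1 Part I: Few Positions of a Slot Are Visible

**Lemma 10.** In the NO case, let $S_0\subseteq\mathcal U_0$ have size at most $k_0/\delta$. For all but a $p$ fraction of $\omega\in\Omega$, every $c\in\mathcal H$ has $S_0\cap Q_i(\omega,c)\ne\emptyset$ for at most $2\delta w$ indices $i$.

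*Proof.* It suffices to show that a random test fails this condition with probability at most $p/2$. Let $L(i,\beta)=\{\alpha:(i,\beta,\alpha)\in S_0\}$. Call a bundle *heavy* if its list $L(i,\beta)$ has more than $\ell$ members, and *light* otherwise. Put $t=\lceil\delta w\rceil$.

*Heavy bundles.* Let $h_i$ be the fraction of heavy bundles in part $i$. The bound on $|S_0|$ gives $\sum_i h_i\le w/(\delta\ell)$. Define $h_i(e)=\Pr[\beta_i\text{ is heavy}\mid e]$.

Fix $i$. For a uniform $\beta\in V_i^D$, with entries $\beta[1],\dots,\beta[D]$, let
$$g_j(z)=\Pr\big[\beta\text{ is heavy}\mid\beta[j]=z\big]-h_i.$$
The functions $g_j(\beta[j])$ are projections of the indicator of heaviness onto mutually orthogonal subspaces. Hence $\sum_j\mathbb E_z\, g_j(z)^2\le1$. Moreover, $h_i(e)-h_i$ is the average of $g_j(z)$ over $j\in[D]$ and over the copies $z$ of $v_i$. Jensen's inequality gives
$$\mathbb E_e\,(h_i(e)-h_i)^2\le1/D.$$

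By Chebyshev's inequality, except with probability $w\ell^2/D=p/8$ over $e$, we have $h_i(e)\le h_i+1/\ell$ for all $i$. In that case $\sum_i h_i(e)\le2w/(\delta\ell)$. Given such an $e$, the bundles are independent, so at least $t$ of them are heavy with probability at most
$$\frac{(2w/(\delta\ell))^t}{t!}\le\Big(\frac6{\delta^2\ell}\Big)^{t}\le\frac p8.$$

*Light bundles.* Define a random assignment $\phi$ as follows. Independently for each variable $v$, say of part $i$, sample $(\beta,j)$ as a test does when $v_i=v$. If $L(i,\beta)$ is nonempty, choose a uniform $\alpha$ from it and set $\phi(v)=\alpha_j$. Otherwise set $\phi(v)=0$. A random constraint, together with the pairs sampled for its variables, is distributed exactly as a random test.

Fix $c\in\mathcal H$ and $I\subseteq[w]$ of size $t$. Consider the event that, for all $i\in I$, the bundle $\beta_i$ is light and $S_0$ meets $Q_i(\omega,c)$. Conditioned on this event, $\phi(e)$ agrees with $c$ on $I$ with probability at least $\ell^{-t}$. Unconditionally, it does so with probability at most $q^{-t}+\eta$. So the event has probability at most $\ell^t(q^{-t}+\eta)$. A union bound over $c$ and $I$ gives
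$$4^w\big((\ell/q)^{\delta w}+\eta\ell^w\big)\le p/4.$$

Outside these events, which have total probability at most $p/2$, fewer than $t$ bundles are heavy, and for each $c$ fewer than $t$ light indices have $S_0\cap Q_i(\omega,c)\ne\emptyset$. The total is at most $2(t-1)\le2\delta w$. ∎

#### 3.3.2 Putting Things Together

Let $|S|\le k$. At most $\delta T$ slots contain more than $k_0/\delta$ elements of $S$, and for those we set $B_\tau=\emptyset$. For every other slot, let $B_\tau$ be the exceptional set of Lemma 10.

By Lemma 7, all but $2^{\delta s}$ seeds hit $B_\tau$ in at most $\delta T$ slots. For these seeds and every $\mathbf c$, at most $\delta s+\delta s+2\delta s$ positions are visible. For the remaining seeds, at most $s$ positions are visible. Since $|\mathcal H|^T\le2^{\delta s}$,
$$\mathrm{tr}(\mathcal C,S)\le2^s\cdot2^{\delta s}\cdot2^{4\delta s}+2^{\delta s}\cdot2^{\delta s}\cdot2^s\le2^{(1+5\delta)s+1}.$$
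This completes the proof of Theorem 8. ∎

## 4 Approximating the Growth Function

We now prove Theorem 2. Write $K=\log k$, and let $\eta\in(0,1/10]$ be a constant depending on $\varepsilon$. Inputs of bounded size, and inputs with $k<\lambda^{4/\eta}$, are solved by exhaustive search within the claimed time. Fact 5(1) solves inputs with $m\le k+1$. We may therefore assume that $n$ is large, $\lambda\ge8$, $m>k+1$, and
$$4\log\lambda\le\eta K. \tag{1}$$

Fix an optimal set $S^*$. For $\mathcal V\subseteq\mathcal C$, write $\mu(\mathcal V)=\log|\mathcal V|$ and $g(\mathcal V)=\log\mathrm{tr}(\mathcal V,S^*)$.

### 4.1 Part I: Finding a Subclass with a Small Separating Set

**Lemma 11.** Given $\mathcal V\subseteq\mathcal C$ and $v>1$, in time $n^{O(1+\lambda/((v-1)K))}$ one can list subclasses of $\mathcal V$, each with a separating set of size at most $k^{(1+\eta)v}$. At least one listed subclass $\mathcal V'$ satisfies
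$$g(\mathcal V)-g(\mathcal V')\le2+\frac{\mu(\mathcal V)-\mu(\mathcal V')}{v}.$$

*Proof.* Put $\Lambda=32\lambda k$, and let $C$ be uniform in $\mathcal V$. Start with $X=\emptyset$. While some element increases the entropy of $C\cap X$ by more than $\Lambda^{-v}$, add it to $X$. The entropy never exceeds $\lambda$, so $|X|\le\lambda\Lambda^v\le k^{(1+\eta)v}$ by (1).

Partition $\mathcal V$ into *cells* by trace on $X$. Let $\Delta_x(C)$ be the fraction of the cell of $C$ that disagrees with $C$ on $x$. In a cell where a fraction $a$ of the concepts contain $x$, the average of $\Delta_x$ is $2a(1-a)$, which is at most the binary entropy of $a$. Hence $\mathbb E\,\Delta_x(C)\le\Lambda^{-v}$ for every $x\in\mathcal U$.

Let $\Theta$ be the set of powers of two in $(1/(8k),1]$, so that $|\Theta|\le2\lambda$. For $\theta\in\Theta$, define $\mathcal V_{x,\theta}=\{C\in\mathcal V:\Delta_x(C)\ge\theta\}$. Markov's inequality gives
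$$|\mathcal V_{x,\theta}|\le\frac{|\mathcal V|}{\theta\Lambda^v}\le k^{1-v}|\mathcal V|. \tag{2}$$

The algorithm does two things.

1. It orders each cell. For $\xi\in[0,1)$, it forms the subclass that takes member number $\lfloor\xi|Z|\rfloor+1$ from every cell $Z$. There are at most $|\mathcal V|$ such *transversals*, and $X$ separates each of them. All are added to the list.
2. It recurses on every nonempty $\mathcal V_{x,\theta}$.

By (2), the recursion has depth at most $\lambda/((v-1)K)$, which gives the running time.

For correctness, choose $\mathcal P\subseteq\mathcal V$ with one concept for each trace on $S^*$. Call $C\in\mathcal P$ *typical* if $\sum_{x\in S^*}\Delta_x(C)<1/2$.

*Case 1: at least half of $\mathcal P$ is typical.* A typical concept shares its trace on $S^*$ with more than half of its cell. So a uniform $\xi$ preserves at least $|\mathcal P|/4$ traces in expectation. Some transversal therefore decreases $g$ by at most $2$.

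*Case 2: at least half of $\mathcal P$ is not typical.* For a concept that is not typical, the terms $\Delta_x(C)\ge1/(4k)$ with $x\in S^*$ sum to at least $1/4$. Round each of them down to a power of two, and sum over these concepts. This gives
$$\sum_{x\in S^*}\sum_{\theta\in\Theta}\theta\,|\mathcal P\cap\mathcal V_{x,\theta}|\ge|\mathcal P|/16.$$
So some pair $(x,\theta)$ has $|\mathcal P\cap\mathcal V_{x,\theta}|\ge|\mathcal P|/(\theta\Lambda)$. Passing to $\mathcal V_{x,\theta}$ decreases $g$ by at most $\log(\theta\Lambda)$. By (2), it decreases $\mu$ by at least $\log(\theta\Lambda^v)\ge v\log(\theta\Lambda)$.

Follow Case 2 down the recursion until Case 1 applies, and add up the changes. ∎

### 4.2 Part II: Shrinking the Separating Set

Define $F(z)=2+(z-1)e^{z-1}$.

**Lemma 12.** Suppose that $X$ separates $\mathcal V\subseteq\mathcal C$ and $|X|\le k^z$, where $z\ge1$. In polynomial time one can find $S\subseteq X$ with $|S|\le k$ such that $A=\log\mathrm{tr}(\mathcal V,S)$ satisfies
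$$\mu(\mathcal V)\le7z^2A,\qquad\text{and, if } z\le2,\qquad\mu(\mathcal V)\le(1+10\eta)F(z)A.$$

*Proof.* Assume $|\mathcal V|\ge2$, and take $\mathcal D$ from Fact 5(3). Since $\mathcal D$ is closed under subsets, its members have size at most $\lambda$.

*The tree.* We build a tree in which every node carries a ground set and a subfamily of $\mathcal D$. The root carries $X$ and $\mathcal D$. At a node with family $\mathcal E$, order the ground set as $x_1,x_2,\dots$ by nonincreasing degree in $\mathcal E$.

- A set contained in the first $k$ elements *stops* at this node.
- Any other set has a last element $x_\rho$ with $\rho>k$. Delete $x_\rho$ from it and send it to the child of *rank* $\rho$. This child has *label* $x_\rho$ and ground set $\{x_1,\dots,x_{\rho-1}\}$.

Only nonempty children are created, so the tree has polynomial size and depth at most $\lambda$. Ranks decrease along every path. The degrees in $\mathcal E$ sum to at most $\lambda|\mathcal E|$, so a child of rank $\rho$ carries at most $\lambda|\mathcal E|/\rho$ sets.

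The labels on a downward path form a member of $\mathcal D$. Distinct paths of equal length from the same node give distinct sets. Indeed, in the order at the node where the paths split, their remaining labels have different last elements.

*The candidates.* At each node, the first $k$ elements (or the whole ground set, if it is smaller) form a candidate for $S$.

We form further candidates for each node and all $r,t\in[\lambda]$ with $2^r>k$. Consider the paths of length $t$ from the node whose first rank is at most $2^r$. Their label sets are $t$-subsets of the first $2^r$ elements. Repeatedly delete an element contained in the fewest surviving sets, until $k$ elements remain. With $u$ elements left, a deletion loses at most a $t/u$ fraction of the sets. So the surviving fraction is at least $\binom kt/\binom{2^r}t\ge(k/2^{r+1})^t$.

Output the best candidate. Then $A\ge1$, at most $2^A$ sets stop at each node, and each of the path collections above has size at most
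$$2^A(2^{r+1}/k)^t. \tag{3}$$

*A popular type.* The *type* of a node reached by ranks $\rho_1,\dots,\rho_j$ is $(r_1,\dots,r_j)$, where $r_i=\lceil\log\rho_i\rceil$. There are at most $\lambda^j$ types of length $j$. So for some type, of length $j$ say, at least $|\mathcal D|/(2^{j+1}\lambda^j)$ members of $\mathcal D$ stop at nodes of that type. If $j=0$, then $\mu(\mathcal V)\le A+1\le2A$ and we are done.

Otherwise, let $P$ be the number of nodes of this type. Each carries at most $|\mathcal D|\prod_i(2\lambda/2^{r_i})$ sets, so
$$\sum_i r_i-3j\log\lambda\le\log P\le\sum_i r_i. \tag{4}$$

Put $s_i=\max\{0,r_i-1-K\}$. Then $(z-1)K\ge s_1\ge\dots\ge s_j\ge0$ and $K+s_i\le r_i\le K+s_i+1$. Put $B=4j\log\lambda$, which is at most $\eta jK$ by (1). Counting the sets that stop at nodes of our type gives
$$\mu(\mathcal V)\le A+B+\sum_i(K+s_i). \tag{5}$$

Let $\mathcal I$ be any collection of disjoint intervals of $[j]$. Bound $P$ by using (3) across each interval, and the factor $2^{r_i}$ at every other step. Comparing with the lower bound in (4) yields
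$$\sum_{I\in\mathcal I}\sum_{i\in I}(K+s_i-s_{\min I})\le|\mathcal I|A+B. \tag{6}$$

*The first bound.* Partition $[j]$ into at most $2z$ intervals according to the value of $\lfloor2s_i/K\rfloor$. Every term in (6) is then at least $K/2$. Hence $jK/2\le2zA+\eta jK$, and so $jK\le5zA$. By (5),
$$\mu(\mathcal V)\le A+5\eta zA+5z^2A\le7z^2A.$$

*The second bound.* If $z\le2$, the same estimate shows that $A'=A+B$ is at most $(1+10\eta)A$. For $x\ge0$, define
$$N(x)=K\cdot|\{i:s_i\le xK\}|,\qquad Y(x)=\int_0^xN(y)\,dy=\sum_i\max\{0,xK-s_i\}.$$
Applying (6) to the single interval $\{i:s_i\le xK\}$ gives $N(x)\le A'+Y(x)$. Grönwall's inequality then gives $Y(x)\le A'(e^x-1)$. At $x=z-1$,
$$\sum_i(K+s_i)=(1+x)N(x)-Y(x)\le(1+x)A'+xY(x)\le(1+xe^x)A'.$$
Together with (5), this proves $\mu(\mathcal V)\le F(z)A'$. ∎

### 4.3 Putting Things Together

*Proof of Theorem 2.* A *schedule* is a sequence $1=v_0<v_1<\dots<v_h$. To run it, apply Lemma 11 to $\mathcal C$ with parameter $v_h$, then to every listed class with $v_{h-1}$, and so on down to $v_1$. Apply Lemma 12 to every class listed along the way.

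The algorithm runs the schedules specified below. It returns the best set found, including the set from Fact 5(1). Write $A=\log\mathrm{ALG}$, $G=\log\Pi(k)$ and $M=\log m$. Then $G\ge A\ge\log(k+1)$.

Every run contains a chain $\mathcal C=\mathcal V_{h+1}\supseteq\dots\supseteq\mathcal V_1$ in which each step satisfies the inequality of Lemma 11. Summing these inequalities and using $g(\mathcal V_1)\le\mu(\mathcal V_1)$ gives
$$G\le2h+\frac M{v_h}+\sum_{i=1}^h\mu(\mathcal V_i)\Big(\frac1{v_{i-1}}-\frac1{v_i}\Big). \tag{7}$$

*Parts (a) and (b).* Fix $v\in(1,1.7]$ and use equally spaced $v_i$ with $v_h=v$. Lemma 12 gives $\mu(\mathcal V_i)\le(1+10\eta)F((1+\eta)v_i)A$. As $h\to\infty$ and $\eta\to0$, the resulting coefficient of $A$ in (7) tends to
$$\int_1^v\frac{F(z)}{z^2}\,dz=1+\frac{e^{v-1}-2}{v}.$$
For fixed $h$ we have $2h=o(A)$ by (1). So for suitable constants $h,\eta$ and large $n$,
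$$G\le\frac Mv+\Big(1+\frac{e^{v-1}-2}{v}+\frac{\varepsilon^2}2\Big)A. \tag{8}$$

Taking $v=1+\ln2$ gives $G-A\le M/(1+\ln2)+\varepsilon M$, which is (b).

For (a), take $v=1+\varepsilon$ and suppose $G\ge(1-\varepsilon^2/2)M$. Multiply (8) by $v$ and use $e^\varepsilon\le1+\varepsilon+\varepsilon^2$. This gives $(\varepsilon-\varepsilon^2)M\le(2\varepsilon+2\varepsilon^2)A$, and hence $A\ge(1/2-\varepsilon)M$.

*Part (c).* Run the schedule $v_i=2^i$ for every $h\ge1$ with $2^h<4M/K$. Lemma 12 gives $\mu(\mathcal V_i)\le9\cdot4^iA$, so (7) yields
$$G\le M/2^h+19\cdot2^hA.$$
One of these values of $h$ satisfies $2M/G\le2^h<4M/G$. Therefore $A\ge G^2/(152M)$.

If $K\ge M^{2/3}$, then already $A\ge G/M^{1/3}$. Otherwise the algorithm also finds a largest shattered set, in time $n^{O(\log n)}$. Its size $d$ is at most $\lambda\le k$, so $A\ge d$. By Fact 5(2), $G\le d\log(k+1)\le A^2$. Thus $A^3\ge G^3/(152M)$, which proves (c).

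*Running time.* By Lemma 11, all the schedules together take time $n^{O_\varepsilon(\lambda/K)}$. If $k\ge n^\gamma$, this is polynomial, and the exhaustive searches occur only for bounded $n$. ∎

## 5 Approximating the Sequential Growth Function

We now prove Theorem 3, for $\varepsilon<1$. Trying every root element recursively finds an optimal tree in time $(2|\mathcal U|)^k\,\mathrm{poly}(n)$. Together with Fact 5(1), this lets us assume that $\lambda\ge4$ and $\lambda^{4/\varepsilon}\le k<m$. In particular $\Gamma(k)\ge k+1$.

### 5.1 Part I: A Tree That Is Slightly Too Deep

The procedure $\mathrm{Build}(\mathcal V)$ returns a single leaf if $|\mathcal V|\le1$. Otherwise it fixes the majority label of every element in $\mathcal V$, sets $\mathcal W=\mathcal V$, and repeats the following $k\lambda$ times.

1. For each $x$, let $\mathcal W_x$ consist of the members of $\mathcal W$ that disagree with the majority label of $x$. Compute $\mathrm{Build}(\mathcal W_x)$.
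2. Choose the $x$ whose tree has the largest value on $\mathcal W_x$.
3. Query $x$ and attach that tree to the minority answer. Continue along the majority answer, with $\mathcal W$ replaced by $\mathcal W\setminus\mathcal W_x$.

The result is a path, the *spine*, with $k\lambda+1$ *branches*: the attached trees and a final leaf. Since $|\mathcal W_x|\le|\mathcal V|/2$, every root-to-leaf path meets at most $\lambda$ spines. The running time is $n^{O(\lambda)}$.

**Lemma 13.** If $|\mathcal V|\le2^j$, then $\mathrm{Build}(\mathcal V)$ has value at least $(1+1/\lambda)^{-j}\,\Gamma_{\mathcal V}(k)$.

*Proof.* We use induction on $j$, the case $|\mathcal V|\le1$ being trivial. Let $\mathcal P$ contain one concept from each reached leaf of an optimal tree. Every subclass $\mathcal V'$ satisfies $\Gamma_{\mathcal V'}(k)\ge|\mathcal P\cap\mathcal V'|$. Let $\mathcal P'$ be the part of $\mathcal P$ that reaches our final leaf. Let $Z$ be the total value of the attached trees, and put $\varphi=(1+1/\lambda)^{-(j-1)}$.

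By induction, $Z\ge\varphi(|\mathcal P|-|\mathcal P'|)$. This suffices if $\mathcal P'$ is empty.

Otherwise, follow the majority labels through the optimal tree. All but at most one member of $\mathcal P'$ leave this path, at one of at most $k$ elements. So in every iteration, some $\mathcal W_x$ contains at least $(|\mathcal P'|-1)/k$ members of $\mathcal P$. The greedy choice gives $Z\ge\lambda\varphi(|\mathcal P'|-1)$.

Combining the two bounds gives $(1+1/\lambda)Z\ge\varphi(|\mathcal P|-1)$. The final leaf adds $1$ to the value, which completes the induction. ∎

### 5.2 Part II: Pruning

*Proof of Theorem 3.* By Lemma 13, $\mathrm{Build}(\mathcal C)$ has value at least $\Gamma(k)/e$. Let $k'=\lfloor k/\lambda\rfloor$. On each spine, select the $k'$ branches of largest value, and delete every query whose attached tree is not selected. The depth is now at most $k$. A concept that reached a selected branch still reaches it.

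Put $\theta=\log k'/\log(k\lambda+1)$. We claim that for $a_1\ge\dots\ge a_{k\lambda+1}\ge0$,
$$\Big(\sum_{i\le k'}a_i^\theta\Big)^{1/\theta}\ge\sum_i a_i.$$
Since $0<\theta\le1$, the left side is homogeneous and concave, and hence superadditive. It therefore suffices to check vectors consisting of $t$ ones followed by zeros. For these, the left side is $\min\{t,k'\}^{1/\theta}\ge t$.

By the claim and induction, pruning a tree of value $a$ leaves value at least $a^\theta$. The output thus has value at least $(\Gamma(k)/e)^\theta$. Finally, $\theta\ge1-2\log(2\lambda)/\log k$ and $\Gamma(k)/e\ge\Gamma(k)^{1-2/\log k}$. Since $\log k\ge(4/\varepsilon)\log\lambda$, the value is at least $\Gamma(k)^{1-\varepsilon}$. ∎

## 6 Conclusion and Open Questions

For the logarithm of the growth function, factor-$1/2$ inapproximability follows from $\mathsf P\ne\mathsf{NP}$. It is optimal for quasi-polynomial time when the optimum is $m^{1-o(1)}$. The sequential growth function has no comparable NP-hardness unless NP has quasi-polynomial algorithms.

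Two questions remain for inputs without the promise. Is the right exponent for approximating $\Pi(k)$ in quasi-polynomial time $1/2$, $1/(1+\ln2)$, or something in between? Is $\log\Pi(k)$ NP-hard to approximate within every constant factor, or can Theorem 2(c) be improved to a constant?

## References

- [Alo83] N. Alon. On the density of sets of vectors. *Discrete Math.*, 1983.
- [AMS19] N. Alon, G. Moshkovitz, N. Solomon. Traces of hypergraphs. *J. London Math. Soc.*, 2019. arXiv:1804.10717.
- [BFS16] C. Bazgan, F. Foucaud, F. Sikora. Parameterized and approximation complexity of Partial VC Dimension. arXiv:1609.05110.
- [Bha21] S. Bhaskar. Thicket density. *J. Symbolic Logic*, 2021.
- [CGKRS00] M. Charikar, V. Guruswami, R. Kumar, S. Rajagopalan, A. Sahai. Combinatorial feature selection problems. FOCS 2000.
- [Cha16] S. O. Chan. Approximation resistance from pairwise-independent subgroups. *J. ACM*, 2016.
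- [CP05] C. Chekuri, M. Pál. A recursive greedy algorithm for walks in directed graphs. FOCS 2005.
- [FL98] M. Frances, A. Litman. Optimal mistake bound learning is hard. *Inform. and Comput.*, 1998.
- [Fra83] P. Frankl. On the trace of finite sets. *J. Combin. Theory A*, 1983.
- [KW82] D. Kleitman, K. Winston. On the number of graphs without 4-cycles. *Discrete Math.*, 1982.
- [Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- [LMR91] N. Linial, Y. Mansour, R. Rivest. Results on learnability and the Vapnik–Chervonenkis dimension. *Inform. and Comput.*, 1991.
- [Man23] P. Manurangsi. Improved inapproximability of VC Dimension and Littlestone's Dimension via (unbalanced) biclique. ITCS 2023.
- [MIT26] MIT Hardness Group, J. Brunner, E. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, J. Lynch. ETH is dead, long live SH. arXiv:2611.02650.
- [MR17] P. Manurangsi, A. Rubinstein. Inapproximability of VC Dimension and Littlestone's Dimension. COLT 2017.
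- [MU02] E. Mossel, C. Umans. On the complexity of approximating the VC dimension. *JCSS*, 2002.
- [PY96] C. Papadimitriou, M. Yannakakis. On limited nondeterminism and the complexity of the V-C dimension. *JCSS*, 1996.
- [Raz05] R. Raz. Extractors with weak random seeds. STOC 2005.
- [Sau72] N. Sauer. On the density of families of sets. *J. Combin. Theory A*, 1972.
- [VC71] V. Vapnik, A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- [Zuc07] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

## Appendix A: Proof of Lemma 7

We use two known constructions.

- **Condensers** ([Raz05]; see also [Zuc07]). For every $\gamma>0$ there are constants $R$ and $c>0$ and, for all large $s$, a polynomial-time map $\mathrm{Con}:\{0,1\}^s\times[R]\to\{0,1\}^{s'}$ with $cs\le s'\le s$. If its first input has min-entropy at least $\gamma s$ and its second is uniform and independent, then its output is $\gamma$-close to having min-entropy $(1-\gamma)s'$.
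- **Expanders.** There is an absolute constant $a\in(0,1]$ such that, for every sufficiently large power of two $d$, one can efficiently construct $d$-regular multigraphs of any size with normalized nontrivial eigenvalues at most $d^{-a}$ in absolute value. Powers of constant-degree expanders, with edges duplicated as needed, have this property.

Take the condenser with $\gamma=a\delta/32$, which determines $R$. Put $t=T/R$ and $d=2^{\lfloor s'/(2t)\rfloor}$. Then $cRw/2-1\le\log d\le Rw/2$, so $d$ is as large as we wish once $w_0$ is large.

Take a $d$-regular expander on $2^{s'}/d^{t-1}$ vertices. Its walks with $t$ vertices correspond bijectively to $\{0,1\}^{s'}$. It has at least $2^{s'/2}\ge|\Omega|$ vertices, which we map to $\Omega$ as evenly as possible. Define $\omega_1(\sigma),\dots,\omega_T(\sigma)$ by concatenating the images of the $R$ walks $\mathrm{Con}(\sigma,1),\dots,\mathrm{Con}(\sigma,R)$.

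The preimage of each $B_\tau$ has density at most $2^{1-Rw}\le d^{-a}$. Any positive power of the walk matrix, restricted to the rows of one such preimage and the columns of another, therefore has norm at most $2d^{-a}$.

Call a walk *bad* if, when used as one of the $R$ blocks, it hits the corresponding sets at least $\delta t/2$ times. For large $d$ and $t$, the fraction of bad walks is at most
$$R\,2^t(2d^{-a})^{\delta t/2-1}\le R\,d^{-a\delta t/4}\le R\,2^{-2\gamma s'}.$$

Suppose that at least $2^{\delta s}$ seeds have more than $\delta T$ hits. Each of these seeds gives a bad walk in at least a $\delta/2$ fraction of its blocks. But the uniform distribution on these seeds has min-entropy at least $\gamma s$. So the condenser outputs a bad walk with probability at most $\gamma+R\,2^{-\gamma s'}<\delta/2$, a contradiction. ∎
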